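# Limits of teleportation portals in PDMP samplers for dilute hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bierkens, Grazzi, Roberts and Schauer equipped the Bouncy Particle Sampler with *teleportation portals* which swap two hard spheres when they collide. We determine how far this sampler can be improved, for $N$ spheres of comparable radii in a box of side $L$, in dimension $d\ge2$ and at a small fixed density. The cost of an observable is the number of events needed to decorrelate it in equilibrium. We show that the swap sampler freezes between refreshments. For every refreshment rate, a weighted centre of mass costs at least $(NL)^2$, up to logarithmic factors. This is the square of the optimum: among straight-line samplers with no speed-up function and bounded mean displacement per event, the best worst-case cost has exact order $NL$. We also complete the swap to a cluster reflection which keeps all velocities. The resulting Bouncy Particle Sampler has cost $O(NL)$ for the coordinates of individual spheres.

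## 1 Overview

### 1.1 Introduction

Samplers built from piecewise deterministic Markov processes (PDMP samplers) follow simple trajectories and change velocity at isolated events. A standard example is the Bouncy Particle Sampler (BPS) of Bouchard-Côté et al. (2018), which handles a constraint by reflecting off it (Bierkens et al. 2018). Bierkens et al. (2023), hereafter BGRS, showed that the process may instead leave from another point of the boundary, provided that skew detailed balance holds. They apply these *teleportation portals* to hard spheres of unequal radii, by swapping each colliding pair. They test the sampler on six discs and leave open a systematic study of the choice of portal.

Invariance allows many portals and does not rank them. Here we compare them by the number of events they need in a large system. We take $N$ spheres of comparable radii in $[0,L]^d$, with $d\ge2$ and $N/L^d$ a small constant. The box replaces the smooth confining potential of BGRS. We prove the following.

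- **Freezing.** Without refreshment, the swap sampler spends its collisions on a few spheres. With high probability, almost all spheres move by at most $2(\log N)^3/N$ during a time $N^{1-\varepsilon}$ (Theorem 3.3).
- **No refreshment rate repairs this.** A weighted centre of mass needs at least $(NL)^2$ events to decorrelate, and individual spheres need at least $NL^2$, both up to logarithmic factors (Theorem 3.4).
- **The optimum is $NL$.** Every straight-line sampler with no speed-up function and bounded mean displacement per event needs order $NL$ events (Theorem 3.1). A skipping portal attains this order for all square-integrable observables (Theorem 4.1).
- **A repair of the BPS.** A cluster portal, rejected only when it would cross the box, lowers the cost for individual spheres to $O(NL)$ (Theorem 4.2).

Invariance and ergodicity of PDMP samplers with boundaries are studied by BGRS, Chevallier et al. (2024) and Monemvassitis et al. (2023). We know of no earlier complexity bound for portals. General lower bounds for non-reversible samplers are of square-root type (Chen et al. 1999; Eberle and Lörler 2024; Chevallier 2026). They limit the gain over diffusive motion, whereas Theorem 3.4 gives a cost far above the diffusive order $NL^2$. For hard rods, Lei and Krauth (2018) obtained mixing times of event-chain algorithms. Swaps have been combined with event chains by Kampmann et al. (2015) and Ghimenti et al. (2024), who assess them numerically.

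We borrow several ideas. Our two portals are boundary versions of the skipping move of Moriarty et al. (2021) and the pivot cluster move of Dress and Krauth (1995). The coupling behind Lemma 2.5(c) is in the style of Kannan et al. (2003). The freezing proof uses backward clusters, a tool from kinetic theory (see Aoki et al. 2015).

### 1.2 An illustrative example

The mechanism is easiest to see for rods in $[0,L]$, with centres $x_i$ and half-lengths $r_i$. Swapping two touching rods preserves their union, so the swap is always possible. We informally compare two valid choices of the outgoing velocity.

- *(The rule of BGRS)* After a swap, the $k$th rod from the left has the opposite velocity to the one that the $k$th rod had before, for every $k$. The gaps retrace their motion to the previous pair collision and are then reversed again. They oscillate between two collisions, which are typically a time $1/N$ apart. Each refreshment thus produces a step of size about $1/N$, and a random walk needs $(NL)^2$ such steps to travel a distance $L$.
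- *(Keeping all velocities)* The coordinates $x_i-r_i-2\sum_{j:x_j<x_i}r_j$ are continuous at swaps and move as independent particles in an interval. They cross it in time of order $L$, that is, in about $NL$ collisions.

For $d\ge2$ the retracing is no longer exact. Swaps can be rejected, and a group of spheres might travel by repeated swaps and disturb the two collisions which form the trap. Most of our work goes into showing that this happens very rarely.

### 1.3 Outline

Section 2 defines the samplers and their cost. Section 3 gives the lower bounds and Section 4 the two new portals. Section 5 discusses what remains open. Longer proofs are in the appendices.

## 2 Hard-sphere samplers with portals

Sphere $i$ has radius $r_i$ and centre $x_i\in Q_i:=[r_i,L-r_i]^d$. The target $\mu$ is the uniform law on
$$\Omega:=\Big\{x\in\prod_{i=1}^NQ_i:\ |x_i-x_j|\ge r_i+r_j\text{ for all }i\ne j\Big\}.$$
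The following assumption is in force throughout.

**Assumption 2.1.** *The dimension $d\ge2$, a number $r_*>0$ and the density $\varrho:=N/L^d$ are fixed, and all radii lie in $[r_*,1]$. We have $\varrho\le\varrho_0(d)$ for a sufficiently small constant $\varrho_0(d)>0$, and $N$ is sufficiently large.*

Positive constants $c,C$ may depend on $d,r_*,\varrho$, while $c_d,C_d$ depend only on $d$. We write $a\lesssim b$ for $a\le C(\log N)^Cb$.

### 2.1 Building blocks

Let $\rho$ be a law on velocities $v\in\mathbb R^{dN}$, and let $n(x)$ be the outward unit normal of $\Omega$. Put $\partial E^\pm:=\{(x,v):x\in\partial\Omega,\ \pm\langle n(x),v\rangle>0\}$. The *flux measure* $\nu$ on these sets has density $|\langle n,v\rangle|/|\Omega|$ with respect to the product of surface measure and $\rho$. Where spheres $i$ and $j$ touch, write $x_j=x_i+(r_i+r_j)e$ with $|e|=1$. There
$$d\nu=|\Omega|^{-1}(r_i+r_j)^{d-1}\,|\langle v_i-v_j,e\rangle|\;de\prod_{k\ne j}dx_k\;\rho(dv).\tag{2.1}$$

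**Definition 2.2.** *(Boundary rule)* Let $\rho$ be symmetric, with finite mean and no atom at $0$, and let $\mathcal S(x,v):=(x,-v)$. A *boundary rule* is a map $\Theta:\partial E^+\to\partial E^-$ such that $\mathcal S\Theta$ is, up to null sets, a $\nu$-preserving involution.

This is the deterministic case of skew detailed balance. Let $\phi_t$ be the flow which moves in straight lines and applies $\Theta$ at each *collision*, meaning each visit to $\partial E^+$. The sampler $Z_t=(X_t,V_t)$ follows $\phi$ and redraws its velocity from $\rho$ at the times of an independent Poisson process of rate $\gamma\ge0$. It always starts from $\mu\otimes\rho$.

**Proposition 2.3.** *Almost every orbit of $\phi$ has finitely many collisions in bounded time, none of them tangential or at a corner. The map $\mathcal S\phi_t$ is an involution preserving $\mu\otimes\rho$. For measurable $A\subset\partial E^+$ (respectively $\partial E^-$), the expected number of collisions in $(0,t]$ with incoming (respectively outgoing) state in $A$ is $t\nu(A)$.*

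*Proof.* See Appendix A.1. ∎

Hence the sampler is stationary, and its events occur at mean rate $\Lambda=\gamma+\nu(\partial E^+)$. Moreover, the kernel $K_t$ on $\Omega$ which draws $v\sim\rho$ and follows $\phi$ for time $t$ is $\mu$-reversible.

### 2.2 The swap sampler

Let
$$p_{ij}:=\frac{r_ix_i+r_jx_j}{r_i+r_j}.$$
The portal $\kappa$ of BGRS (Section 3.2) replaces the centres of a colliding pair by $2p_{ij}-x_i$ and $2p_{ij}-x_j$. It preserves $r_ix_i+r_jx_j$. The two old and two new centres lie within distance $2$ of one another. In the coordinates $(p_{ij},e)$ the portal is $e\mapsto-e$, so it preserves surface measure and reverses $n$.

Write $Rv:=v-2\langle v,n\rangle n$. The *swap sampler* has $\rho=\mathcal N(0,I)$ and
$$\Theta(x,v)=\begin{cases}(\kappa(x),-Rv)&\text{if two spheres collide and }\kappa(x)\in\Omega,\\ (x,Rv)&\text{otherwise.}\end{cases}\tag{2.2}$$
The velocity $-Rv$ is the one denoted $R_n(\kappa(x),-v)$ by BGRS. By (2.1), this is a boundary rule.

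### 2.3 Cost and locality

For non-constant $g\in L^2(\mu)$, define
$$t(g):=\inf\{t:\operatorname{Corr}(g(X_0),g(X_s))\le\tfrac12\text{ for all }s\ge t\},\qquad \operatorname{cost}(g):=\Lambda\,t(g).$$
These quantities may be infinite. We use them on the following wider class of processes.

**Definition 2.4.** *(Local sampler)* Consider a stationary right-continuous process $(X_t,V_t)$ with marginal $\mu\otimes\rho$, where $\rho$ is any law with finite mean. Suppose that its events have finite mean rate $\Lambda$, and that between events $V$ is constant and $\dot X=V$. It is *$B$-local* if the expected total distance jumped by all spheres per unit time is at most $B\Lambda$.

This allows random portals, extra walls, correlated velocities and arbitrary refreshment schemes. It excludes speed-up functions. The swap sampler is $4$-local.

Our test observables are the centred first coordinates and their weighted sum,
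$$y_i:=x_{i,1}-L/2,\qquad f:=\sum_ir_iy_i.$$
They have mean zero by symmetry. Let $F_i(x)\subset Q_i$ be the set of positions at which sphere $i$ overlaps no other sphere. Let $H$ be the kernel which picks $i$ uniformly and resamples $x_i$ uniformly from $F_i(x)$.

**Lemma 2.5.** *(Equilibrium estimates)*

(a) *Always $|F_i(x)|\ge(1-C_d\varrho)L^d\ge L^d/2$. Integrating out all but $m$ spheres in $\mu$ or in $\nu$ replaces $|\Omega|^{-1}$ by a factor at most $(2/L^d)^m$.*

(b) *In each of $\partial E^\pm$, contacts between $i$ and $j$ have flux between $cL^{-d}\mathbb E|v_i-v_j|$ and $C_dL^{-d}\mathbb E|v_i-v_j|$. Contacts between $i$ and the faces of the box have flux at most $C_d\mathbb E|v_i|/L$.*

(c) *On mean-zero functions in $L^2(\mu)$, $\|H\|\le1-1/(2N)$.*

(d) *$\mathbb Ey_i^2\ge L^2/48$, $\ \mathbb E(\sum_iy_i)^2\le NL^2$, $\ \mathbb Ef^2\ge cNL^2$ and $\mathbb Ef^4\le CN^2L^4$.*

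*Proof.* See Appendix A.2. ∎

In particular, $\gamma+cN\le\Lambda\le\gamma+CN$ for every boundary rule with $\rho=\mathcal N(0,I)$.

## 3 Lower bounds

### 3.1 All local samplers

**Theorem 3.1.** *Under Assumption 2.1, every $B$-local sampler satisfies*
$$\max_i\operatorname{cost}(y_i)\ge\frac{cNL}{1+B}.$$

*Proof.* For a state in $\partial E^-$, let $\ell$ be the time of straight motion to the next boundary point. If the segment $X_0+[0,h]V_0$ leaves $\Omega$, an event occurs in $(0,h]$. The change of variables in Appendix A.1 gives $\Lambda h\ge\int_{\partial E^-}\min(h,\ell)\,d\nu$. Divide by $h$ and let $h\downarrow0$. With bars denoting averages over the spheres, Lemma 2.5(b) yields
$$\Lambda\ge cL^{-d}\sum_{i<j}\mathbb E|v_i-v_j|\ge c\sum_i\mathbb E|v_i-\bar v|.$$

Take $t>\max_it(y_i)$ and write $\Delta$ for increments over $[0,t]$. Then $\mathbb E(\Delta y_i)^2\ge L^2/48$, and so $\mathbb E|\Delta y_i|\ge L/48$. Also $\mathbb E|\Delta\bar y|\le2L/\sqrt N$. Separating continuous motion from jumps,
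$$\frac{NL}{100}\le\sum_i\mathbb E|\Delta(y_i-\bar y)|\le t\sum_i\mathbb E|v_i-\bar v|+2B\Lambda t\le C(1+B)\Lambda t.\qquad∎$$

### 3.2 Freezing of the swap sampler

In this subsection $\gamma=0$. Let $\sigma_t\in\{\pm1\}$ start at $1$ and change sign at each accepted swap. Define the *clock* and the *clock velocity* by
$$\theta_t:=\int_0^t\sigma_s\,ds,\qquad u(t):=\sigma_tV_t.$$
By (2.2), every collision replaces $u$ by $Ru$. Thus $u_i$ changes only at collisions of sphere $i$, and between them $dx_i=u_i\,d\theta$. Set
$$v_*:=\log N,\qquad\delta:=(\log N)^2/N,\qquad\eta:=2v_*\delta.$$
Let $\mathcal G_t$ be the event that, throughout $[0,t]$, we have $|\theta|\le\delta$ and every sphere has speed at most $v_*$.

The *participants* of a collision are two spheres, or a sphere and a face. A *run* is a maximal sequence of collisions in $(0,t]$ with the same participants, between which the participating spheres have no other collision. A run is *initial* if its spheres have no earlier collision. Let $M^0_t$ count the initial runs and $M^1_t$ the others.

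**Lemma 3.2.** *On $\mathcal G_t$ the following hold during $[0,t]$.*

(i) *A sphere moves by at most $\eta$ over any interval in which it has no collision.*

(ii) *All collisions of a run occur at the same value of $\theta$. In a run of two spheres, their positions just before and just after each collision are either those at the start of the run or the images of those under the swap.*

*Proof.* Part (i) follows from $dx_i=u_i\,d\theta$. After a pair collides at $\theta=b$, its relative position is $w+(\theta-b)w'$ for fixed vectors with $\langle w,w'\rangle\ne0$. The spheres separate, so $\theta-b$ initially has the sign of $\langle w,w'\rangle$. While it keeps this sign, $|w+(\theta-b)w'|>|w|$. Unless one of them has another collision first, they therefore meet again exactly when $\theta$ returns to $b$, at the positions from which they left. The argument for a face is the same. ∎

**Theorem 3.3.** *(Freezing) Under Assumption 2.1, the swap sampler with $\gamma=0$ satisfies, for all $t\ge0$,*
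$$\mathbb P(\mathcal G_t^c)\lesssim N^{-10}+tN^{-2},\qquad\mathbb E[M^0_t;\mathcal G_t]\lesssim1,\qquad\mathbb E[M_t^1;\mathcal G_t]\lesssim t.$$

*Proof.* See Appendix B. ∎

For example, take $t=N^{1-\varepsilon}$ with $0<\varepsilon<1$. The expected number of collisions has order $N^{2-\varepsilon}$. Yet with probability tending to one, all but $N^{1-\varepsilon/2}$ spheres have no collision and stay within $\eta$ of where they started.

The bound on $\mathbb P(\mathcal G_t^c)$ is obtained in three steps.

- We find an isolated pair which collides at a small positive clock value, and another which collides at a small negative one. They confine the clock until some other sphere approaches them.
- Tracing such a sphere backward, we find near one of these pairs three spheres which satisfy two constraints of width $O(\eta)$.
- The pair supplies a third constraint. By stationarity, the resulting pattern appears at rate $\lesssim N\eta^3\lesssim N^{-2}$.

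### 3.3 Cost of the swap sampler

**Theorem 3.4.** *Under Assumption 2.1, for every $\gamma\ge0$ the swap sampler satisfies*
$$\operatorname{cost}(f)\ge\frac{c\,(NL)^2}{(\log N)^C},\qquad\max_i\operatorname{cost}(y_i)\ge\frac{c\,NL^2}{(\log N)^C}.$$
*The constants do not depend on $\gamma$, which may vary with $N$.*

*Proof.* *Step 1: the flow without refreshment.* Write $\Delta$ for increments over $[0,t]$ under $\phi$. Swaps preserve $f$, so $df=G\,d\theta$ with $G:=\sum_ir_iu_{i,1}$. Summation by parts gives
$$\Delta f=\theta_tG_t-\sum_{\text{collision times }s\le t}\theta_s\,(G_s-G_{s-}).$$
On $\mathcal G_t$, the factor $\theta_s$ is constant within a run, and the jumps of $G$ in that run telescope to at most $4v_*$ in absolute value. Therefore
$$|\Delta f|\le\delta|G_t|+2\eta M_t^0+2\eta M_t^1\qquad\text{on }\mathcal G_t.$$
By stationarity $\mathbb EG_t^2\le N$. Since $M^0_t\le N$, Theorem 3.3 gives $\mathbb E[(M^0_t)^2;\mathcal G_t]\lesssim N$.

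Let $h$ be $f/(\sqrt NL)$ truncated to $[-A,A]$, for a constant $A$ chosen below. For $a,b\ge0$ we have $\min(2A,a+b)^2\le2a^2+4Ab$. Taking $b$ to be the contribution of $M^1_t$, we obtain
$$\mathbb E(\Delta h)^2\lesssim\frac1{N^2L^2}+\frac t{N^{3/2}L}+\frac t{N^2}\lesssim\frac{1+Nt}{(NL)^2}.\tag{3.1}$$
The last step uses $L\le C\sqrt N$, which holds because $d\ge2$.

Next suppose that sphere $i$ takes part in $m_i^0\le1$ initial runs and $m_i^1$ other runs. On $\mathcal G_t$, Lemma 3.2 gives $|\Delta y_i|\le\eta+3m_i^0+3m_i^1$. As $|\Delta y_i|\le L$, this implies $(\Delta y_i)^2\le C(\eta^2+m_i^0+Lm^1_i)$. Summing,
$$\sum_i\mathbb E(\Delta y_i)^2\lesssim1+Lt+NL^2\,\mathbb P(\mathcal G_t^c)\lesssim1+Nt.\tag{3.2}$$

*Step 2: refreshments.* Suppose that a scalar or vector observable $g$ satisfies $\mathbb E|\Delta g|^2\le\epsilon(1+Nt)$ under $\phi$, for all $t$. Let $\zeta$ be an independent exponential time with mean $T$, and put $\beta:=\gamma+1/T$. The refreshments cut $[0,\zeta]$ into a geometric number of intervals, with mean $\beta T$. Their lengths are independent exponential variables of rate $\beta$, independent of their number.

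Each interval is a step of the reversible kernel $\int_0^\infty\beta e^{-\beta s}K_s\,ds$. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the spectral theorem bounds the mean square increment over $k$ steps by $k$ times that over one step. Hence
$$\mathbb E|g(X_\zeta)-g(X_0)|^2\le\beta T\,\epsilon\,(1+N/\beta)\le C\epsilon\,(1+\Lambda T).\tag{3.3}$$

*Step 3: conclusion.* We may assume $t(f)<\infty$. Take $T>t(f)$. As $\mathbb P(\zeta\ge T)=e^{-1}$,
$$\mathbb E(f(X_\zeta)-f(X_0))^2\ge e^{-1}\mathbb Ef^2\ge cNL^2.$$
The fourth moment bound gives $\|h-f/(\sqrt NL)\|_2^2\le C/A^2$. So for a large constant $A$ we have $\mathbb E(h(X_\zeta)-h(X_0))^2\ge c$. By (3.1) and (3.3), $(NL)^2\lesssim1+\Lambda T$, which proves the first claim.

Likewise, if $T>\max_it(y_i)$, the left side of (3.3) for $g=(y_1,\dots,y_N)$ is at least $cNL^2$. The second claim now follows from (3.2). ∎

**Remark 3.5.** *(The diffusive order)* The spectral inequality in Step 2 also applies to a $\mu$-reversible chain whose steps have bounded mean square length in $\mathbb R^{dN}$. Such a chain needs at least order $NL^2$ steps to decorrelate all the $y_i$.

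## 4 Portals of optimal order

### 4.1 Example: a sampler with a skipping portal

Let $\rho$ choose one sphere uniformly and give it a uniform direction and an independent speed, uniform on $[0,1]$. All other spheres are at rest. At a collision the sampler acts as follows.

- If the ray ahead of the moving sphere $i$ re-enters $F_i(x)$, teleport the sphere to the first point of re-entry and keep its velocity.
- Otherwise reverse its velocity.

For fixed $v$, the flux is proportional to Lebesgue measure on the lines parallel to $v$, times counting measure on their boundary crossings. The portal pairs each exit from $\Omega$ with the next entrance on the same line. It is therefore a boundary rule.

**Theorem 4.1.** *Under Assumption 2.1, the skipping sampler with $\gamma=1/L$ is $C$-local, and $\operatorname{cost}(g)\le CNL$ for every non-constant $g\in L^2(\mu)$. Consequently, for each sufficiently large fixed $B$, the infimum of $\sup_g\operatorname{cost}(g)$ over $B$-local samplers has order $NL$.*

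*Proof.* See Appendix C.1. The last statement also uses Theorem 3.1. ∎

### 4.2 Example: the Bouncy Particle Sampler with a cluster portal

We now keep $\rho=\mathcal N(0,I)$ and use, as BGRS do, a teleportation map which depends only on the position. When $i$ and $j$ collide, put $p:=p_{ij}$. Join distinct spheres $k,l$ by an edge if
$$|2p-x_k-x_l|<r_k+r_l,\tag{4.1}$$
that is, if reflecting one of them through $p$ makes it overlap the other. Let $\mathcal C$ be the union of the components of $i$ and $j$.

- Propose $x_k\mapsto2p-x_k$ for all $k\in\mathcal C$.
- If all spheres remain in the box, accept and **leave every velocity unchanged**.
- Otherwise, and at collisions with a face, keep the position and replace $v$ by $Rv$.

When $\mathcal C=\{i,j\}$, the proposal is the swap $\kappa$.

To check the rule, note that distances within $\mathcal C$ are preserved and no edge leaves $\mathcal C$, so the proposal creates no overlap. In the new configuration $p$ is unchanged, and so are the edges within $\mathcal C$. No edge leaves $\mathcal C$ there either, because the old configuration had no overlap. Thus the proposal is an involution. On the set where $\mathcal C$ is given, it changes the signs of $e$ and of $x_k-p$ for $k\in\mathcal C$. It therefore preserves surface measure and reverses $n$, so we have a boundary rule.

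**Theorem 4.2.** *Under Assumption 2.1, the BPS with the cluster portal and $\gamma=1/L$ is $C$-local and satisfies*
$$\max_i\operatorname{cost}(y_i)\le CNL.$$
*More generally, let $g:\prod_kQ_k\to\mathbb R$ satisfy $|g(x)-g(x')|\le L^{-1}\sum_ka_k|x_k-x_k'|$, where $a_k\ge0$ and $\sum_ka_k\le1$. Then for all $t\ge0$,*
$$\mathbb E\big|\mathbb E[g(X_t)\mid Z_0]-\mu(g)\big|\le C_d\big(e^{-c_dt/L}+\varrho\log(1/\varrho)\big).\tag{4.2}$$

*Proof.* See Appendix C.2. ∎

## 5 Discussion

Our results leave three kinds of question open.

Firstly, they concern hard walls and small densities. A smooth confining potential, as used by BGRS, adds gradient reflections and Metropolis rejections, which our proof does not cover. We also say nothing about glassy densities, where the clusters of Section 4.2 may become large. At the densities considered, the non-local chain $H$ relaxes in $O(N)$ steps, so the optimality of $NL$ is relative to Definition 2.4.

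Secondly, Theorem 4.2 is weaker than Theorem 4.1. The bound (4.2) has a residual error and does not control the fluctuations of $f$. We do not know whether the cluster portal gives $\operatorname{cost}(f)=O(NL)$. For the BPS without portals, we have no lower bound beyond Theorem 3.1.

Finally, the freezing comes from the velocity rule in (2.2), which reverses spheres that take no part in the collision. The general framework of BGRS also permits keeping $v$ after an accepted swap, and our results suggest doing so. Blocked swaps then still scatter the colliding pair. We expect that this makes individual spheres diffusive, but have not proved it.

## A Basic estimates

### A.1 Proof of Proposition 2.3

This is the usual construction of a billiard as a special flow (Cornfeld et al. 1982, Chapters 6 and 11). For each $v\ne0$, almost every line parallel to $v$ meets $\partial\Omega$ finitely often, transversally and away from corners.

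Let $\ell(x,v)$ be the time to the next boundary point. By Fubini's theorem along these lines, the map $((x,v),s)\mapsto(x+sv,v)$, for $(x,v)\in\partial E^-$ and $0\le s<\ell$, carries $\nu\otimes ds$ to $\mu\otimes\rho$ on $\{v\ne0\}$. Also $\Phi(x,v):=(x+\ell v,v)$ carries $\nu|_{\partial E^-}$ to $\nu|_{\partial E^+}$. These two facts hold for any $\rho$.

Thus $\Theta\Phi$ is an invertible measure-preserving map of the finite measure space $(\partial E^-,\nu)$. By Poincaré recurrence, the sums of $\ell$ along its orbits diverge almost everywhere. The flow $\phi$ is the special flow over $\Theta\Phi$ with roof $\ell$. It preserves $\nu\otimes ds$ and crosses any subset $A$ of its base at mean rate $\nu(A)$. Finally, $\mathcal S\Theta$ and $\mathcal S\Phi$ are involutions, which gives $\mathcal S\phi_t\mathcal S=\phi_{-t}$. ∎

### A.2 Proof of Lemma 2.5

(a) Each other sphere excludes a ball of radius at most $2$, and $|Q_i|\ge(L-2)^d$. This gives the bound on $|F_i|$. Let $\mathcal Z_J$ be the volume of admissible configurations of the spheres in a set $J$. Inserting spheres one at a time gives $|\Omega|\ge(L^d/2)^m\mathcal Z_J$ whenever $|J|=N-m$. The integral over the spheres in $J$ is at most $\mathcal Z_J$.

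(b) The upper bounds follow from (a). For the lower bound, let $J$ consist of all spheres except $i,j$. Fix $e$ and an admissible configuration of $J$. The touching pair can be inserted whenever $x_i$ is more than $4$ from the other centres and from the faces. Such $x_i$ fill a volume at least $L^d/2$. Now use (2.1) and $|\Omega|\le L^{2d}\mathcal Z_J$.

(c) The definition of $H$ makes sense on all of $\prod_iQ_i$. If $x,x'$ differ in $m$ spheres, the uniform laws on $F_i(x)$ and $F_i(x')$ are within $C_dmL^{-d}$ in total variation. Update the same sphere in both copies, with an optimal coupling. The expected number of differing spheres becomes at most
$$m\,(1-1/N+C_dL^{-d})\le m\,(1-1/(2N)).$$
So $\|H^k(x,\cdot)-\mu\|_{TV}\le N(1-1/(2N))^k$. As $H$ is self-adjoint and non-negative, the spectral measure of each bounded mean-zero function is supported in $[0,1-1/(2N)]$. Such functions are dense among mean-zero functions, which proves (c).

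(d) The density of $y_i$ is at most $2/L$, so its variance is at least $L^2/48$. Part (c) says that $\operatorname{Var}g\le2\sum_i\mathbb E\operatorname{Var}_ig$, where $\operatorname{Var}_i$ is the variance given all spheres except $i$. This bounds both $\mathbb E(\sum_iy_i)^2$ and $\mathbb Ef^2$ by $NL^2$. Moreover,
$$\mathbb E\operatorname{Var}_i(f^2)\le\mathbb E\big(f^2-(f-r_iy_i)^2\big)^2\le C(L^2\mathbb Ef^2+L^4),$$
so $\mathbb Ef^4\le CN^2L^4$.

For the lower bound, let $\tilde x_i$ be the mirror image of $x_i$ obtained by changing the sign of $y_i$. Call $i$ *free* if $\{x_i,\tilde x_i\}$ is more than $2$ away from $\{x_j,\tilde x_j\}$ for all $j\ne i$. Mirroring sphere $i$ when it is free preserves $\mu$ and the set of free spheres. Hence all cross terms in $\mathbb Ef^2$ which involve a free sphere vanish, and
$$\mathbb Ef^2\ge\sum_ir_i^2\,\mathbb E[y_i^2;\,i\text{ free}]\ge Nr_*^2L^2\,(1/48-C_d\varrho).\qquad∎$$

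## B Proof of Theorem 3.3

The *gap* between two spheres, or between a sphere and a face, is the distance between their surfaces.

### B.1 Counting runs

Work on $\mathcal G_t$. The participants of an initial run have gap at most $2\eta$ at time $0$. By Lemma 2.5(a), $\mathbb E[M_t^0;\mathcal G_t]\le CN\eta\lesssim1$.

Charge every other run to the last earlier collision involving one of its spheres. Each collision is charged at most twice. The charged collision shares a sphere with the run, and by maximality it has different participants. Just after it, the participants of the run have gap at most $2\eta$.

Consider pair collisions after which a third sphere has gap at most $2\eta$ with one of the pair. By (2.1) and Lemma 2.5(a), their flux is at most
$$CN^3L^{-3d}\cdot L^d\eta\le CN\eta.$$
The cases in which the collision or the run involves a face contribute at most $CN\eta/L$. Proposition 2.3 gives $\mathbb E[M^1_t;\mathcal G_t]\le CtN\eta\lesssim t$.

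### B.2 Two pairs which confine the clock

Speeds change only at pair collisions. By Gaussian tails and Proposition 2.3, some speed exceeds $v_*$ during $[0,t]$ with probability at most $(1+t)N^{-10}$.

Place $\lfloor L/100\rfloor^d\ge2N$ disjoint cubic cells of side $100$ in the box. The *core* of a cell is the concentric cube of side $10$. A cell is *good* if at time $0$ it contains exactly two centres, both in its core. Let $J$ be the number of good cells.

Given all spheres except $i,j$, at least $N$ cells are empty. So $i,j$ form a good cell with conditional probability at least $NL^{-2d}=\varrho^2/N$. Deleting these two spheres changes $J$ by at most $2$. For $z\in[1/2,1]$ it follows that
$$\mathbb E[Jz^J]=\sum_{i<j}\mathbb E[z^J;\,i,j\text{ form a good cell}]\ge\binom N2\frac{\varrho^2}Nz^4\,\mathbb Ez^J\ge cN\,\mathbb Ez^J.$$
Integrating the logarithmic derivative of $\mathbb Ez^J$ from $z$ to $1$ gives $\mathbb Ez^J\le e^{-cN(1-z)}$.

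Condition on the set of good cells, the labels in each, and the positions of all remaining spheres. The pairs in the good cells are then independent. Each is uniform on the non-overlapping positions in its core and has Gaussian velocities. With probability at least $c\delta$, its first contact under free motion occurs at a time in $(0,\delta)$. The same holds for $(-\delta,0)$ under backward free motion.

Outside an event of probability $2e^{-cN\delta}\le N^{-10}$, we can therefore choose one pair of each kind. Call them the *stoppers*, and let $b_+\in(0,\delta)$ and $b_-\in(-\delta,0)$ be their contact times. For each stopper, let its *base point* be the initial centre of one of its spheres. All faces, and the initial centres of all spheres outside that stopper, are at distance at least $45$ from its base point.

Let $\tau$ be the first time that, for either stopper, a sphere outside it has its centre within $5$ of its base point. From now on suppose that all speeds are at most $v_*$ on $[0,t]$.

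As long as $\theta\in[b_-,b_+]$ and $\tau$ has not occurred, the argument of Lemma 3.2 keeps each stopper within $2+2\eta<3$ of its base point, with gap at most $2\eta$. No other sphere can touch it or block its swap. Whenever $\theta$ reaches $b_+$ or $b_-$, the corresponding stopper collides and is swapped, and the clock turns back. Hence $\theta\in[b_-,b_+]$ on $[0,\tau\wedge t]$. It remains to bound the probability that $\tau\le t$.

### B.3 The history of an approaching sphere

Suppose that $\tau\le t$. Let $j$ be the approaching sphere and $q$ the base point concerned. Lemma 3.2 applies on $[0,\tau]$, and no other sphere collides with this stopper in that interval. Any other sphere found within $25$ of $q$ has collided before and is not touching a face.

The last collision of $j$ in $(0,\tau]$ is therefore with a sphere $i$. Let $s_1$ be the start of the run containing it. Let $s_2<s_1$ be the last earlier collision time of $i$ or $j$, or $0$ if there is none. By Lemma 3.2, both spheres are within $8$ of $q$ on $[s_2,s_1)$. So $s_2>0$, and by maximality of the run the collision at $s_2$ is with a third sphere $k$.

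Put $\mathcal K:=\{i,j,k\}$. Let $s_3<s_2$ be the last earlier time at which a member of $\mathcal K$ collides with anything outside $\mathcal K$, or $0$ if there is none.

**Definition B.1.** *(Triad)* Three spheres form a *triad* if they can be labelled $a,b,c$ so that
$$\big||x_a-x_b|-r_a-r_b\big|\le5\eta\qquad\text{and}\qquad\big||x_c-w|-r_b-r_c\big|\le5\eta,$$
where $w=x_b$ or $w=2p_{ab}-x_b$.

The centres of a triad lie within distance $5$ of one another.

**Lemma B.2.** *The spheres of $\mathcal K$ form a triad at every time $s\in[s_3,s_2)$.*

*Proof.* The first collision of a member of $\mathcal K$ after $s$ is internal to $\mathcal K$. Call its participants $a,b$ and the remaining sphere $c$. There are two cases.

- If $c$ collides in $(s,s_2]$, let $s'$ be the first such time. Its partner is $a$ or $b$, and we choose the labels so that it is $b$.
- Otherwise the collision at $s_2$ is between $a$ and $b$. We may then take $a=k$ and $\{b,c\}=\{i,j\}$. Put $s':=s_1$.

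In both cases, $c$ has no collision in $(s,s')$ and meets $b$ at $s'$. Moreover, all collisions of $b$ in $(s,s')$ belong to a single run with $a$.

Let $\xi_a,\xi_b$ be the positions just before the first of these collisions. They are within $\eta$ of $x_a(s)$ and $x_b(s)$, which gives the first inequality. By Lemma 3.2, $x_b(s'-)$ is within $\eta$ of $\xi_b$ or of
$$\frac{2r_a\xi_a+(r_b-r_a)\xi_b}{r_a+r_b}.$$
Replacing $(\xi_a,\xi_b)$ by $(x_a(s),x_b(s))$ moves either point by at most $3\eta$ and turns it into one of the two choices of $w$. Finally, $|x_c(s'-)-x_c(s)|\le\eta$. Since $b$ and $c$ touch at $s'$, the second inequality follows. ∎

On $(s_3,s_2)$ the spheres of $\mathcal K$ collide only with one another. Their weighted centre $\sum_{a\in\mathcal K}r_ax_a/\sum_{a\in\mathcal K}r_a$ is thus continuous, with speed at most $v_*$. One of $i,j$ takes no part in the collision at $s_2$ and is within $8$ of $q$ at that time. So the weighted centre is within $13$ of $q$ at time $s_2-$. Consequently, all three spheres are within $19$ of $q$ on
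$$[\max(s_3,\,s_2-1/v_*),\ s_2).\tag{B.1}$$

### B.4 The probability of an approach

Let $\mathcal T\subset\Omega$ be the set of configurations containing five distinct spheres, with centres within $25$ of one another, such that three form a triad and the other two have gap at most $2\eta$.

Integrate over these five spheres in turn. The first ranges over a volume at most $L^d$. The next two lie in shells of volume $O(\eta)$, the fourth in a bounded ball, and the fifth in another such shell. Lemma 2.5(a) gives
$$\mu(\mathcal T)\le CN^5L^{-5d}\cdot L^d\eta^3\le CN\eta^3.$$
Let $\mathcal T'\subset\partial E^-$ consist of the states containing such five spheres, in which a sixth sphere touches a member of the triad. Use (2.1), with the centre of the sixth sphere as the eliminated variable. The same integration gives
$$\nu(\mathcal T')\le CN^6L^{-6d}\cdot L^d\eta^3\le CN\eta^3.$$

Throughout the interval (B.1), the triad $\mathcal K$ and the stopper show that the configuration lies in $\mathcal T$. One of two things now happens.

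- If $s_3\le s_2-1/v_*$, the process spends time at least $1/v_*$ in $\mathcal T$ during $[0,t]$. By stationarity and Markov's inequality, this has probability at most $v_*t\,\mu(\mathcal T)$.
- Otherwise the spheres of $\mathcal K$ are within $19$ of $q$ at time $s_3$. Then $s_3>0$, and the collision at $s_3$ involves neither a face nor the stopper. Its outgoing state lies in $\mathcal T'$. By Proposition 2.3, this has probability at most $t\nu(\mathcal T')$.

Both bounds concern fixed sets of states, so they hold however the stoppers were chosen. Adding the exceptional events of Section B.2,
$$\mathbb P(\mathcal G_t^c)\le(2+t)N^{-10}+Cv_*tN\eta^3\lesssim N^{-10}+tN^{-2}.\qquad∎$$

## C Upper bounds

Let $\gamma=1/L$. Call an interval between consecutive refreshments *long* if its length lies in $[\sqrt dL,2\sqrt dL]$, and let $n_t$ count the long intervals contained in $[0,t]$. Cut time into blocks of length $2\sqrt dL$. A block contains a long interval if it has refreshments in its first and last quarters and none in between. These events are independent and have probability $c_d$. Hence
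$$\mathbb E(1-a)^{n_t}\le C_d\,e^{-c_dat/L},\qquad0<a<1.\tag{C.1}$$

### C.1 Proof of Theorem 4.1

*Locality.* Suppose that $i$ hits $j$ and jumps further than $4(m+1)$. The first $4(m+1)$ units of its ray are then covered by excluded balls of diameter at most $4$. So at least $m$ spheres other than $i,j$ have their centres within $2$ of this segment. By Lemma 2.5(a), such collisions have flux at most
$$C_dL^{-d}\,\mathbb E|v_i-v_j|\;\frac{N^m}{m!}\Big(\frac{C_d(m+1)}{L^d}\Big)^m\le C_dL^{-d}\,\mathbb E|v_i-v_j|\,(C_d\varrho)^m.$$
Sum over $m$ and over pairs, and compare with the lower bound in Lemma 2.5(b). This shows that the sampler is $C$-local. The same lemma gives $\Lambda\le C$, since $\mathbb E|v_i|\le1/N$.

*Decorrelation.* Let $s\in[\sqrt dL,2\sqrt dL]$, and condition on the moving sphere $i$ and its direction $\omega$. Until its first reversal, the sphere traverses the set $\{b\ge0:x_i+b\omega\in F_i(x)\}$ at constant speed. This set has length at most $s$, and the length traversed by time $s$ is uniform on $[0,s]$. So the final value of $b$ has density at least $1/s$ on this set.

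In polar coordinates, the final position therefore has density at least $c_d/(sb^{d-1})\ge c_dL^{-d}$ on $F_i(x)$. By Lemma 2.5(a), $K_s\ge c_1H$ for a constant $c_1\in(0,1)$. The remainder $(K_s-c_1H)/(1-c_1)$ is a $\mu$-invariant Markov kernel. Lemma 2.5(c) thus gives $\|K_s\|\le1-c_1/(2N)$ on mean-zero functions.

Given the refreshment times, the transition from $X_0$ to $X_t$ is a product of kernels $K_s$, all of them contractions. By (C.1),
$$|\operatorname{Corr}(g(X_0),g(X_t))|\le Ce^{-ct/(NL)}$$
for every non-constant $g\in L^2(\mu)$. Hence $\operatorname{cost}(g)\le CNL$. ∎

### C.2 Proof of Theorem 4.2

*Cluster sizes.* Suppose that $i,j$ collide and $|\mathcal C|=m+2$. The graph (4.1) on $\mathcal C$ contains a spanning forest rooted at $i$ and $j$. There are at most $\binom Nm\,2(m+2)^{m-1}$ choices of the other labels and of the forest. Each non-root centre lies within $2$ of the reflected centre of its parent. By Lemma 2.5(a), these collisions have flux at most
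$$C_dL^{-d}(C_d\varrho)^m.$$

Requiring $\mathcal C$ to contain a given third sphere multiplies this bound by $m/N$. All centres of $\mathcal C$ lie within $2m+1$ of $p$, so each jumps by at most $4m+2$. A rejection requires $p$ to be within $2m+2$ of a face, which multiplies the bound by $C_d(m+1)/L$. Summing over $m$ and over pairs, we obtain for every sphere $k$:

- the expected distance that $k$ jumps per unit time is at most $C_d\varrho$;
- rejected pair collisions with $k$ as a participant occur at rate at most $C_d\varrho/L$.

Since $cN\le\Lambda\le CN$, the sampler is $C$-local.

*Comparison with free motion.* Tile $\mathbb R^d$ by reflected copies of $Q_k$, and let $\pi_k:\mathbb R^d\to Q_k$ be the folding map, which is $1$-Lipschitz. Lift the path of sphere $k$ by passing to the adjacent copy at each face collision and staying in the current copy at each jump. The lifted velocity changes only at refreshments and at rejected pair collisions of $k$.

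At a refreshment, the lifted velocities are the new velocities with signs determined by the past. They are therefore independent standard Gaussian vectors, independent of the past. Let $Y_k$ start at $x_k(0)$ and move with the lifted velocity from the latest refreshment, or from time $0$ before the first one. Until the first rejection involving $k$, the lifted path differs from $Y_k$ only by its jumps. The two estimates above give
$$\mathbb E|x_k(t)-\pi_kY_k(t)|\le C_d\varrho t+\sqrt dL\cdot C_d\varrho t/L\le C_d\varrho t.$$

Given $Z_0$ and the refreshment times, the $Y_k$ are independent. Modulo $2(L-2r_k)\mathbb Z^d$, the increment of $Y_k$ over a long interval has a law which dominates $c_d$ times the uniform law. So the conditional law of $\pi_kY_k(t)$ is within $(1-c_d)^{n_t}$ of the uniform law on $Q_k$ in total variation.

Also, $\mu$ can be coupled with the product of these uniform laws so that each sphere disagrees with probability at most $C_d\varrho$. To do so, sample the spheres in turn and use Lemma 2.5(a). Combining these comparisons with (C.1),
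$$\mathbb E\big|\mathbb E[g(X_t)\mid Z_0]-\mu(g)\big|\le C_d\big(\varrho t/L+e^{-c_dt/L}+\varrho\big).$$
The left side is non-increasing in $t$, because the Markov semigroup contracts $L^1(\mu\otimes\rho)$. Applying the bound at time $\min(t,\,c_d^{-1}L\log(1/\varrho))$ proves (4.2).

Finally, take $g=y_i/L$. Since $|y_i|\le L/2$ and $\mathbb Ey_i^2\ge L^2/48$, the autocorrelation of $y_i$ at time $t$ is at most $24$ times the right side of (4.2). If $\varrho_0(d)$ is small enough, it is at most $1/2$ for all $t\ge C_dL$. Hence $\operatorname{cost}(y_i)\le CNL$. ∎
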